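# A Transfer Theorem for Nonmonotonic Probabilistic Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz generalized System Z and lexicographic entailment to interval constraints on conditional probabilities, and placed both generalizations between entailment under coherence and model-theoretic probabilistic entailment. We extend this result to all *classical operators*: the notions of default entailment on finite consistent knowledge bases that are invariant under renaming worlds, entail the given defaults, and obey System P. One construction lifts each of them to g-coherent probabilistic knowledge bases. The lift generalizes the operator and contains entailment under coherence. It is contained in model-theoretic entailment exactly when the operator is contained in material entailment, and it satisfies Rational Monotonicity exactly when the operator does. For rational bounds, the operator and its lift are polynomial-time equivalent. An operator is *structural* if its answers depend only on the logical relations among the defaults, the query, and their negated antecedents. In this case, the lift is its only structural generalization, and it inherits Irrelevance and syntax splitting. The known probabilistic versions of System P, System Z, and lexicographic entailment are thus unique in this sense. System W, c-inference, and conditional entailment yield further logics between the two standard ones.

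## 1 Introduction

A conditional constraint confines a conditional probability to an interval. There are two established ways of reasoning from such constraints. Model-theoretic probabilistic logic accepts what holds in all distributions that satisfy them. It accepts everything about a conditioning event whose probability they force to be zero. Probabilistic logic under coherence handles zero events properly, but it does not let a subclass inherit even the certain properties of a class. On constraints with interval $[1,1]$, the first logic reduces to material entailment, and the second to System P [3, 7].

Lukasiewicz [16] showed that System Z [20] and lexicographic entailment [2, 14] have probabilistic generalizations satisfying

$$KB\Vdash^{g}C\ \Rightarrow\ KB\Vdash^{z}C\ \Rightarrow\ KB\Vdash^{lex}C\ \Rightarrow\ KB\models C. \tag{1}$$

He also showed that both obey System P, Rational Monotonicity, and Irrelevance, and that both agree with $\models$ on non-zero conditioning events. The journal version [18], which is the work closest to ours, adds algorithms and complexity results.

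Classical default reasoning has many other formalisms, among them conditional entailment [6], c-inference [1], and System W [12]. It has also acquired further postulates, notably syntax splitting [11]. The treatment of more classical formalisms was proposed as future work in [16]. Probabilistic versions of System Z, lexicographic entailment, and conditional entailment appear in [17], and versions of the first two with variable inheritance strength in [19]. These are designed to inherit numerical information, so they are in general not contained in $\models$. Recently, Leisegang, Meyer, and Rudolph [15] lifted preferential and ranking-based entailment to a non-probabilistic standpoint logic without changing the complexity.

We show that (1) is an instance of a theorem about all classical operators, in the sense of Section 2.3. To a g-coherent knowledge base we attach a finite classical one, its *skeleton*. The worlds of the skeleton are the vertices that the constraints cut out of the probability simplex. An operator is lifted by applying it to the skeleton. Our results are the following.

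- The lift is an order embedding that preserves all classical answers. It maps System P, System Z, lexicographic entailment, and material entailment to the four relations in (1). Hence every operator contained in material entailment lifts to a logic between $\Vdash^g$ and $\models$ (Lemma 3.4 and Theorem 4.5).
- Every lift is closed under g-coherent entailment from its own conclusions. Rational Monotonicity lifts to a stronger rule for arbitrary intervals. For structural operators, Irrelevance and syntax splitting are inherited as well (Theorems 4.1, 4.2, and 4.4).
- A structural operator has exactly one structural probabilistic generalization (Theorem 4.10). The properties established in [16] do not suffice for uniqueness.
- For rational bounds, a single polynomial-time reduction takes every lift to its classical operator (Theorem 4.11).

The idea of ranking probabilistic interpretations like worlds is due to Lukasiewicz [16, 17]. Our vertices are normalized elementary vectors in the sense of Rockafellar [21], and the bound on their size is the usual small-model argument of probabilistic logic [5]. What we add is that they form one classical knowledge base, independent of the query and the operator, through which the results above transfer.

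Section 2 fixes the probabilistic and classical notions. Section 3 constructs the lift, Section 4 establishes its properties, and Section 5 concludes.

## 2 Preliminaries

This section collects the definitions on probabilistic knowledge bases and the two standard entailments. It then makes precise which classical formalisms we cover.

### 2.1 Probabilistic Knowledge Bases

*Events* are propositional formulas over a finite set $\Phi$ of basic events, and *worlds* are truth assignments to $\Phi$. A *probabilistic interpretation* $Pr$ is a distribution on the worlds. It satisfies the *conditional constraint* $C=(\psi|\phi)[l,u]$, where $l,u\in[0,1]$, iff $Pr(\phi)=0$ or $l\le Pr(\psi|\phi)\le u$. Otherwise, it *violates* $C$. We call $\phi$ the *antecedent* of $C$, and put
$$N(C)=(\phi|\top)[0,0].$$
So $Pr$ violates $N(C)$ iff $Pr(\phi)>0$.

A *knowledge base* $KB=(L,P)$ over $\Phi$ consists of a finite satisfiable set $L$ of events and a list $P=(C_1,\dots,C_n)$ of conditional constraints. Unlike [16], we allow repeated conditional events. We write $[n]=\{1,\dots,n\}$, $N_i=N(C_i)$, and $P_S=\{C_i\mid i\in S\}$. The set of worlds satisfying $L$ is $\mathcal I_L$, and a *model of $L$* is a distribution on $\mathcal I_L$. Constraints and knowledge bases are *classical* if all their intervals are $[1,1]$.

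### 2.2 Logical and G-Coherent Entailment

For a set $\Gamma$ of constraints, $\Gamma\models_L C$ means that every model of $L$ satisfying $\Gamma$ satisfies $C$. *Logical entailment* $KB\models C$ means $P\models_L C$.

The knowledge base is *g-coherent* iff every nonempty $S\subseteq[n]$ contains some $i$ with $P_S\not\models_L N_i$ [3]. In this case, the *z-partition* $(S_0,\dots,S_k)$ of $[n]$ is given by
$$S_j=\{i\in R_j\mid P_{R_j}\not\models_L N_i\},\qquad R_j=[n]\setminus(S_0\cup\dots\cup S_{j-1}).$$
The indices in $S_j$ have *level* $j$.

For g-coherent $KB$, we write $KB\Vdash^g(\psi|\phi)[l,u]$ iff $l\le p\le u$ whenever appending $(\psi|\phi)[p,p]$ to $P$ preserves g-coherence. We need the following variant of the reduction of $\Vdash^g$ to logical entailment in [3].

**Lemma 2.1** *Let $KB$ be g-coherent, let $C_0$ be a constraint, and let $N_0=N(C_0)$. Then $KB\Vdash^g C_0$ iff some $S\subseteq[n]$ satisfies*
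$$P_S\models_L C_0\quad\text{and}\quad P_S\cup\{N_0\}\models_L N_i\ \text{ for all } i\in S. \tag{2}$$

**Proof.** Let $C_0=(\psi|\phi)[l,u]$ and $D_p=(\psi|\phi)[p,p]$. Suppose that (2) holds and that appending $D_p$ preserves g-coherence. Some model of $L$ then satisfies $P_S\cup\{D_p\}$ and gives positive probability to one of the antecedents in this set. By (2), it gives positive probability to $\phi$ and satisfies $C_0$. Hence $l\le p\le u$.

Conversely, start with $S=[n]$. As long as some $i\in S$ has $P_S\cup\{N_0\}\not\models_L N_i$, delete one such $i$. The final $S$ satisfies the second part of (2). Suppose that a model $Pr$ of $L$ satisfies $P_S$ and violates $C_0$, and put $p=Pr(\psi|\phi)$. We show that appending $D_p$ preserves g-coherence, so that $KB\not\Vdash^g C_0$.

Take a nonempty sublist of the extended list. If it contains a deleted constraint, the witness for the earliest such deletion satisfies the whole sublist and makes one of its antecedents positive. If it contains $D_p$ and no deleted constraint, then $Pr$ does so. In the remaining case, the g-coherence of $KB$ applies. $\Box$

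### 2.3 Classical Operators

A *default* on a finite nonempty set $\Omega$ of points is a pair $(A,F)$ with $F\subseteq A\subseteq\Omega$. Here $A$ is the antecedent, and $F$ is the set of points violating the default. A *frame* is such a set $\Omega$ with a list of defaults $(A_i,F_i)_{i\in[n]}$. An *isomorphism* of frames is a bijection of points that preserves each $A_i$ and $F_i$.

A classical knowledge base defines a frame on $\mathcal I_L$: for $(\psi|\phi)[1,1]$, the set $A$ consists of the worlds satisfying $\phi$, and $F$ of those satisfying $\phi\wedge\neg\psi$. Up to isomorphism, every frame arises in this way. It suffices to take one basic event per point and to let $L$ say that exactly one of them holds. A frame is *consistent* if such a knowledge base is g-coherent. This is the usual tolerance condition for defaults [20].

A *classical operator* $X$ assigns to every consistent frame a set of accepted defaults, invariantly under isomorphisms. Writing $F\ll A$ when $(A,F)$ is accepted, we require:

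- **(P0)** $F_i\ll A_i$ for all $i\in[n]$, and $\emptyset\ll A$ for all $A$.
- **(P1)** If $F'\subseteq F\ll A\subseteq A'$, then $F'\ll A'$.
- **(P2)** If $F\ll A$ and $F'\ll A$, then $F\cup F'\ll A$.
- **(P3)** If $F\ll U$ and $U\setminus F\subseteq A\subseteq U$, then $F\cap A\ll A$.

These conditions say that the given defaults are accepted and that System P [13] holds. They use the familiar language of small sets [22], in which "$A$ normally implies $B$" reads $A\setminus B\ll A$. The operator is *rational* if it also obeys Rational Monotonicity:

- **(R)** If $F\ll U$, $A\subseteq U$, and $A\not\ll U$, then $F\cap A\ll A$.

We write $X\le X'$ if $X'$ accepts everything that $X$ accepts. The least operator is entailment in System P, denoted $\mathsf P$. *Material entailment* $\mathsf M$ has $F\ll A$ iff $F\subseteq F_1\cup\dots\cup F_n$.

## 3 Lifting Classical Operators

We begin with the finite set of interpretations on which the construction rests, and use it to define the lift. We then introduce structural operators and describe the lifts of the best-known ones.

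### 3.1 Elementary Interpretations

For a vector $x\in\mathbb R^{\mathcal I_L}$, let $x(\phi)$ be the sum of its entries at the worlds satisfying $\phi$. The *boundary forms* of $(\psi|\phi)[l,u]$ are
$$x(\psi\wedge\phi)-l\,x(\phi)\qquad\text{and}\qquad u\,x(\phi)-x(\psi\wedge\phi).$$
A model of $L$ satisfies the constraint iff both forms are nonnegative at it.

A model $e$ of $L$ is *elementary* for $KB$ if it is the only solution $x$ of the following equations:

- $x(\top)=1$;
- $x(I)=0$ for every world $I$ with $e(I)=0$;
- $a(x)=0$ for every boundary form $a$ of a member of $P$ with $a(e)=0$.

We denote the set of elementary interpretations by $E(KB)$. The next lemma, which does not need g-coherence, shows that this set supplies enough counterexamples.

**Lemma 3.1** *Let $KB=(L,P)$ be a knowledge base.*

*(a) $E(KB)$ is finite and contains all point masses on $\mathcal I_L$. If $KB$ is classical, it contains nothing else.*

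*(b) Let $Pr$ be a model of $L$ that violates an arbitrary conditional constraint $G$. Then some $e\in E(KB)$ violates $G$, has its support inside that of $Pr$, and satisfies every $C_i\in P$ that $Pr$ satisfies.*

**Proof.** (a) There are only finitely many possible systems of equations. A point mass is determined by the equations of the first two kinds. The boundary forms of a classical constraint are $\pm x(\phi\wedge\neg\psi)$. If such a form vanishes at $e$, it vanishes at every vector supported inside the support of $e$. So for classical $KB$, the equations of the third kind are redundant, and uniqueness forces the support to be a single world.

(b) Let $Q$ be the polytope of all distributions $x$ that are supported inside the support of $Pr$ and satisfy $a(x)\ge0$ for every boundary form $a$ of $P$ with $a(Pr)\ge0$. Some boundary form of $G$ is negative at $Pr\in Q$, and hence at a vertex $e$ of $Q$. This vertex is the unique solution of the defining conditions of $Q$ that are tight at $e$. All of them occur among the equations above, so $e$ is elementary. The remaining claims follow from $e\in Q$. $\Box$

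**Example 3.2** Let $L$ say that exactly one of $a,b,c$ holds, and let $P$ consist of $(a|\top)[\frac12,1]$ and $(b|\top)[\frac12,1]$. The elementary interpretations are the three corners of the probability triangle and the midpoints of its three sides. Only the midpoint between $a$ and $b$ satisfies $P$. Thus the three worlds alone would not even show that $P$ is satisfiable. $\Box$

### 3.2 The Lift

Every constraint $C$ with antecedent $\phi$ defines a default on $E(KB)$:
$$A(C)=\{e\in E(KB)\mid e(\phi)>0\},\qquad F(C)=\{e\in E(KB)\mid e\text{ violates }C\}.$$
The *skeleton* of $KB$ is the frame on $E(KB)$ with the defaults $(A(C_i),F(C_i))$, $i\in[n]$.

A *problem* is a pair $(KB,C_0)$ of a g-coherent knowledge base and a constraint, called the *query*. Its skeleton is the skeleton of $KB$ with the query $(A(C_0),F(C_0))$. A *probabilistic entailment* is any collection of problems, which are said to be *accepted*.

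An *entry* is a pair $(\Gamma,G)$, where $G$ and the members of $\Gamma$ are among the symbols $C_0,\dots,C_n,N_0,\dots,N_n$. It is *true* in a problem if $\Gamma\models_L G$. We record three amounts of information about a problem, each together with $n$:

- The *profile* lists all true entries.
- The *reduced profile* lists those with $C_0\notin\Gamma$.
- The *core profile* lists those with $C_0,N_0\notin\Gamma$.

Note that g-coherence and the z-partition can be read off the entries that do not involve the index $0$.

In a classical problem, a distribution satisfies $C_i$ or $N_i$ iff every world in its support does. So an entry is false iff a single point is a counterexample, where a point satisfies $C_i$ if it lies outside $F_i$, and $N_i$ if it lies outside $A_i$. We may therefore speak of the profile of a frame with a query, and we treat a consistent frame with a query as a classical problem.

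**Lemma 3.3** *(a) A problem and its skeleton have the same reduced profile. In particular, the skeleton is consistent.*

*(b) Every problem has the same profile as some classical problem.*

**Proof.** (a) A counterexample to an entry in the skeleton is a model of $L$, and so it is a counterexample in the problem. Conversely, let $Pr$ be a counterexample to $(\Gamma,G)$ with $C_0\notin\Gamma$, and take $e$ from Lemma 3.1(b). It violates $G$ and satisfies the $C_i$ in $\Gamma$. It also satisfies the $N_i$ in $\Gamma$, because its support lies inside that of $Pr$.

(b) Form the defaults and the query on $E(KB')$ instead of $E(KB)$, where $KB'$ is $KB$ with $C_0$ appended. The same argument now also allows $C_0\in\Gamma$. $\Box$

The *lift* of a classical operator $X$ is the probabilistic entailment $\Vdash^X$ defined by
$$KB\Vdash^X C\quad\text{iff}\quad X\text{ accepts }(A(C),F(C))\text{ in the skeleton of }KB.$$

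Tight intervals have a simple description. Let $A=\{e\in E(KB)\mid e(\phi)>0\}$, and let $\mu$ be obtained from $A$ by removing all sets $F\ll A$. By (P0)–(P2), we have $KB\Vdash^X(\psi|\phi)[l,u]$ iff $l\le e(\psi|\phi)\le u$ for all $e\in\mu$. So the tight interval is
$$\Big[\min_{e\in\mu}e(\psi|\phi),\ \max_{e\in\mu}e(\psi|\phi)\Big], \tag{3}$$
with the convention $[1,0]$ for $\mu=\emptyset$.

By Lemma 3.1(a), a classical problem is isomorphic to its skeleton. This gives the following.

**Lemma 3.4** *For every classical operator $X$, the lift $\Vdash^X$ agrees with $X$ on classical problems.*

### 3.3 Structural Operators

A probabilistic entailment is *structural* if it gives the same answer to any two problems with the same profile. A classical operator is *structural* if it does so for classical problems. Under System P, part of the profile turns out to be superfluous.

**Lemma 3.5** *If $X$ is a structural classical operator, then the answer of $\Vdash^X$ to a problem depends only on its reduced profile.*

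**Proof.** By Lemma 3.3(a), it is enough to prove this for $X$ and a classical problem $\sigma$, say with query $(A_0,F_0)$.

For each $w\in F_0$, add a twin $w^*$ that belongs to the same sets $A_i$ and $F_i$, $i\ge1$, as $w$. Let $F_0^*$ be the set of twins, and let $A^+=A_0\cup F_0^*$. The enlarged frame with the query $(A^+,F_0\cup F_0^*)$ has the profile of $\sigma$, and so receives the same answer.

Exchanging each $w$ with $w^*$ is an automorphism of the enlarged frame that fixes $A^+$. Hence $F_0\ll A^+$ iff $F_0^*\ll A^+$. By (P1) and (P2), both are equivalent to $F_0\cup F_0^*\ll A^+$. Thus $\sigma$ receives the same answer as the problem $\sigma^+$ consisting of the enlarged frame and the query $(A^+,F_0)$.

It remains to see that the reduced profile of $\sigma$ determines the profile of $\sigma^+$. In $\sigma^+$, the twin $w^*$ satisfies $C_0$ and otherwise satisfies the same symbols as $w$. So an entry with $C_0\notin\Gamma$ is true in $\sigma^+$ iff it is true in $\sigma$. Now let $C_0\in\Gamma$. If $G=C_0$, the entry is true. Otherwise, it is true iff $(\Gamma\setminus\{C_0\},G)$ is true, since a counterexample in $F_0$ can be replaced by its twin. $\Box$

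### 3.4 Preference Schemes

Many operators compare worlds by the defaults they violate. We show that their lifts compare arbitrary probabilistic interpretations in the same way.

For an interpretation or point $x$, let $V(x)$ be the set of all $i\in[n]$ such that $x$ violates $C_i$. A strict partial order $\prec$ on the subsets of $[n]$ is *monotone* if $V'\subseteq V\prec U\subseteq U'$ implies $V'\prec U'$. We prefer $x$ to $y$ if $V(x)\prec V(y)$.

A *preference scheme* assigns to each g-coherent knowledge base a nonempty family of monotone orders, depending only on the entries that do not involve the index $0$. Its *classical entailment* accepts $(A,F)$ iff, for each of these orders, no minimal point of $A$ lies in $F$. Its *probabilistic entailment* accepts $C=(\psi|\phi)[l,u]$ iff, for each order, $C$ holds in all interpretations that are minimal among the models of $L$ with $Pr(\phi)>0$.

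**Example 3.6** The following operators come from preference schemes.

- *System Z* [20], denoted $\mathsf Z$. Here $V\prec U$ iff the highest level met by $V$ is below the highest level met by $U$, where $\emptyset$ has level $-1$.
- *System W* [12], denoted $\mathsf W$. Here $V\prec U$ iff $V\ne U$ and $V\cap S_j\subsetneq U\cap S_j$ at the highest level $j$ where they differ.
- *Lexicographic entailment* [14], denoted $\mathsf{lex}$. The vectors $(|V\cap S_k|,\dots,|V\cap S_0|)$ are compared lexicographically.
- *Conditional entailment* [6]. Consider each strict partial order $\lhd$ on $[n]$ such that $P_S\cup\{C_i\}\models_L N_i$ implies $j\lhd i$ for some $j\in S$. Put $V\prec U$ iff $V\ne U$ and every $j\in V\setminus U$ has some $i\in U\setminus V$ with $j\lhd i$.
- *Skeptical c-inference* [1]. For $\eta\in\mathbb N^n$, let $\eta(V)=\sum_{i\in V}\eta_i$ and $m_\eta(G)=\min\{\eta([n]\setminus S)\mid P_S\not\models_L G\}$, with $\min\emptyset=\infty$. For each $\eta$ with $m_\eta(N_i)<m_\eta(C_i)$ for all $i\in[n]$, put $V\prec U$ iff $\eta(V)<\eta(U)$.

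Each of these orders either extends proper inclusion or compares the values of a nondecreasing set function. Hence all are monotone. The probabilistic entailments of the first and third schemes are $\Vdash^z$ and $\Vdash^{lex}$ from (1). As in [16, Lemma 3.6 and Examples 3.5 and 3.7], minimality is taken among the models with $Pr(\phi)>0$. $\Box$

**Lemma 3.7** *Let the classical operator $X$ be the classical entailment of a preference scheme. Then $X$ is structural, $X\le\mathsf M$, and $\Vdash^X$ is the probabilistic entailment of the scheme. Its answers depend only on the core profile.*

**Proof.** Fix a monotone order. We claim, both for interpretations and for points, that all minimal violators of $N_0$ satisfy $C_0$ iff
$$\text{for each }S\text{ with }P_S\not\models_L C_0,\text{ there is }T\text{ with }P_T\not\models_L N_0\text{ and }[n]\setminus T\prec[n]\setminus S. \tag{4}$$

Assume the former, and let $x$ satisfy $P_S$ and violate $C_0$. Then $x$ violates $N_0$ and is not minimal. So some $y$ violating $N_0$ has $V(y)\prec V(x)\subseteq[n]\setminus S$, and we take $T=[n]\setminus V(y)$. Conversely, assume (4), and let $x$ violate $C_0$. With $S=[n]\setminus V(x)$, we obtain some $y$ violating $N_0$ with $V(y)\subseteq[n]\setminus T\prec V(x)$. Thus $x$ is not minimal.

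Condition (4) and the family of orders depend only on the core profile, which a problem shares with its skeleton. This proves everything except $X\le\mathsf M$. For that, note that $V\prec\emptyset$ would imply $V\prec V$. So a point violating no default is minimal in every set containing it. $\Box$

## 4 Properties

We first determine which postulates pass from an operator to its lift. We then locate the lifts among the known probabilistic entailments, and finally prove uniqueness and the equivalence in complexity. All knowledge bases in this section are g-coherent.

### 4.1 General Nonmonotonic Properties

Consider the following rules for a probabilistic entailment $\Vdash$ and $KB=(L,P)$. Here $Q$ is a finite, possibly empty, set of constraints.

*DI.* $KB\Vdash C$ for all $C\in P$.

*GC.* If $KB\Vdash D$ for all $D\in Q$, $\ Q\models_L C$, and $Q\cup\{N(C)\}\models_L N(D)$ for all $D\in Q$, then $KB\Vdash C$.

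By Lemma 2.1, *GC* implies closure under g-coherent entailment: if $KB$ entails all members of $Q$ and $(L,Q)$ is g-coherent, then $KB$ entails all g-coherent consequences of $(L,Q)$. This covers the interval propagation rules of [7].

The six System P postulates of [16, Theorem 4.1] are instances of *GC*, with $Q$ the set of their premises. For Cautious Monotonicity, for example, take $Q=\{(\varepsilon|\varepsilon')[1,1],(\phi|\varepsilon')[l,u]\}$ and $C=(\phi|\varepsilon\wedge\varepsilon')[l,u]$. Under $Q$, the events $\varepsilon'$ and $\varepsilon\wedge\varepsilon'$ differ by a zero event, which gives both side conditions. In the other five postulates, the conclusion is a logical consequence of the premises, and the antecedent of each premise implies that of the conclusion.

**Theorem 4.1** *The lift of every classical operator satisfies DI and GC.*

**Proof.** *DI* is (P0). For *GC*, put
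$$H=\bigcup_{D\in Q}F(D),\qquad U=A(C)\cup\bigcup_{D\in Q}A(D).$$
Then $H\ll U$ by (P0)–(P2). Applied to elementary interpretations, the side conditions give $F(C)\subseteq H$ and $U\setminus H\subseteq A(C)$. So $H\cap A(C)\ll A(C)$ by (P3), and $F(C)\ll A(C)$ by (P1). $\Box$

The version of Rational Monotonicity in [16] concerns the interval $[1,1]$. We also consider a rule for arbitrary intervals. It permits logical inference from earlier conclusions whenever the new antecedent is not negligible relative to theirs.

*RM.* If $KB\Vdash(\psi|\varepsilon)[1,1]$ and $KB\not\Vdash(\neg\varepsilon'|\varepsilon)[1,1]$, then $KB\Vdash(\psi|\varepsilon\wedge\varepsilon')[1,1]$.

*RM⁺.* Let $C$ have antecedent $\phi$, and let $\chi$ be the disjunction of the antecedents in $Q$. If $KB\Vdash D$ for all $D\in Q$, $\ Q\models_L C$, and $KB\not\Vdash(\neg\phi|\phi\vee\chi)[1,1]$, then $KB\Vdash C$.

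**Theorem 4.2** *For a classical operator $X$, the following are equivalent: (a) $X$ is rational; (b) $\Vdash^X$ satisfies RM⁺; (c) $\Vdash^X$ satisfies RM.*

**Proof.** Assume (a), and define $H$ and $U$ as in the previous proof. Again $F(C)\subseteq H\ll U$. The default belonging to $(\neg\phi|\phi\vee\chi)[1,1]$ is $(U,A(C))$, so $A(C)\not\ll U$. Now (R) and (P1) give $F(C)\ll A(C)$, which proves (b).

For (b)$\Rightarrow$(c), take $Q=\{(\psi|\varepsilon)[1,1]\}$ and $C=(\psi|\varepsilon\wedge\varepsilon')[1,1]$. The non-entailed constraints in the two rules then define the same default. Finally, (c) restricted to classical problems is (R), by Lemma 3.4. $\Box$

We turn to two postulates about unrelated information.

*Irr.* If $KB\Vdash(\psi|\phi)[1,1]$ and no basic event of $\rho$ occurs in $KB$, $\psi$, or $\phi$, then $KB\Vdash(\psi|\phi\wedge\rho)[1,1]$.

*Split.* Let $KB_1$ and $KB_2$ be over disjoint sets $\Phi_1$ and $\Phi_2$. Let $\psi,\phi$ be events over $\Phi_1$, and let $\delta$ be an event over $\Phi_2$ that is satisfiable together with $L_2$. If $\delta=\top$ or $l=u=1$, then
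$$KB_1\cup KB_2\Vdash(\psi|\phi\wedge\delta)[l,u]\quad\text{iff}\quad KB_1\Vdash(\psi|\phi)[l,u].$$

The union is g-coherent, as product distributions show. On classical problems, *Split* is syntax splitting [11] with logical constraints allowed. Its restriction on $\delta,l,u$ cannot be dropped for entailments that satisfy *DI* and are contained in $\models$. Indeed, $(a|\top)[\frac12,\frac12]$ logically implies no nontrivial bound on $a$ given a new basic event.

Let $\pi=(KB,(\psi|\phi)[1,1])$ be a problem, and let $\rho$ be as in *Irr* and neither valid nor unsatisfiable. We write $\pi^\rho$ for $(KB,(\psi|\phi\wedge\rho)[1,1])$.

**Lemma 4.3** *The problems $\pi$ and $\pi^\rho$ have the same core profile, and this core profile alone determines the reduced profile of $\pi^\rho$.*

**Proof.** In any distribution, we may reset the basic events of $\rho$ to fixed values that make $\rho$ true, or that make it false. This does not change the probability of any event over the other basic events.

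Let $(\Gamma,G)$ be an entry with $C_0\notin\Gamma$. Suppose first that $N_0\notin\Gamma$. A counterexample in $\pi^\rho$ is then one in $\pi$, and a counterexample in $\pi$ becomes one in $\pi^\rho$ when $\rho$ is made true.

Suppose next that $N_0\in\Gamma$. If $G$ is $C_0$ or $N_0$, the entry is true. Otherwise, making $\rho$ false shows that it is true in $\pi^\rho$ iff $(\Gamma\setminus\{N_0\},G)$ is true. $\Box$

**Theorem 4.4** *Let $X$ be a structural classical operator. Then $\Vdash^X$ satisfies Irr iff $X$ satisfies it on classical problems. The same holds for Split.*

**Proof.** Both "only if" parts follow from Lemma 3.4.

*Irr.* Let $\pi=(KB,(\psi|\phi)[1,1])$ be accepted. If $\rho$ is valid or unsatisfiable, the conclusion is immediate. Otherwise, present the skeleton of $\pi$ as a classical problem $\sigma$, and add an unused basic event $r$. This does not change the profile, so $X$ still accepts $\sigma$. By the classical postulate, it accepts $\sigma^r$. Since $\sigma$ and $\pi$ have the same core profile, $\sigma^r$ and $\pi^\rho$ have the same reduced profile by Lemma 4.3. So $\pi^\rho$ is accepted by Lemma 3.5.

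*Split.* Apply the classical postulate with an empty $KB_2$ over $\{r\}$ and $\delta=r$. It shows that $X$ gives the same answer to $\sigma$ and $\sigma^r$, for every classical problem $\sigma$. By Lemmas 4.3 and 3.5, the answers of $X$ depend only on the core profile. By Lemma 3.3(a), so do those of $\Vdash^X$.

Let $\pi$ be the problem on the left of *Split*. Let $(A,F)$ be the default of $(\psi|\phi)[l,u]$ on $E(KB_1)$, and let $D=\{e\in E(KB_2)\mid e(\delta)>0\}$. The set $D$ contains a point mass. Let $\tau$ be the classical problem on $E(KB_1)\times E(KB_2)$ whose defaults are those of the two skeletons, each acting on its own coordinate, and whose query is $(A\times D,F\times D)$.

We claim that $\pi$ and $\tau$ have the same core profile. A point $(e_1,e_2)$ satisfies the same symbols in $\tau$ as the product distribution $e_1\otimes e_2$ does in $\pi$. So every counterexample in $\tau$ gives one in $\pi$. Conversely, let $Pr$ be a counterexample in $\pi$ to an entry $(\Gamma,G)$ with $C_0,N_0\notin\Gamma$. Its marginals $Pr_1$ and $Pr_2$ violate the following constraints.

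- If $G$ comes from $KB_j$, then $Pr_j$ violates $G$, and the other marginal violates $(\top|\top)[0,0]$.
- If $G=N_0$, then $Pr_1$ violates $(\phi|\top)[0,0]$, and $Pr_2$ violates $(\delta|\top)[0,0]$.
- If $G=C_0$, then $Pr_1$ violates $(\psi|\phi)[l,u]$, because $\delta=\top$ or $l=u=1$, and $Pr_2$ violates $(\delta|\top)[0,0]$.

In each case, applying Lemma 3.1(b) to both marginals gives a counterexample $(e_1,e_2)$ in $\tau$. This proves the claim.

Hence $\pi$ is accepted iff $\tau$ is. By the classical postulate, this holds iff $F\ll A$ in the skeleton of $KB_1$, that is, iff $KB_1\Vdash^X(\psi|\phi)[l,u]$. $\Box$

### 4.2 Relationship between Probabilistic Formalisms

We now come to the transfer theorem. The chain (1) is its special case $\mathsf P\le\mathsf Z\le\mathsf{lex}\le\mathsf M$.

**Theorem 4.5** *Let $X$ and $X'$ be classical operators.*

*(a) $\Vdash^X$ is contained in $\Vdash^{X'}$ iff $X\le X'$.*

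*(b) The lifts of $\mathsf P$, $\mathsf Z$, $\mathsf{lex}$, and $\mathsf M$ are $\Vdash^g$, $\Vdash^z$, $\Vdash^{lex}$, and $\models$, respectively. All four operators are structural.*

*(c) $\Vdash^X$ contains $\Vdash^g$. It is contained in $\models$ iff $X\le\mathsf M$.*

**Proof.** (a) The "if" part holds because the skeleton does not depend on the operator. The "only if" part follows from Lemma 3.4.

(b) For $\mathsf Z$ and $\mathsf{lex}$, use Lemma 3.7. Both $\mathsf M$ and $\models$ ask whether the entry $(\{C_1,\dots,C_n\},C_0)$ is true, so Lemma 3.3(a) applies.

For $\mathsf P$, note that on a frame with query $(A,F)$, condition (2) reads
$$F\subseteq\bigcup_{i\in S}F_i\qquad\text{and}\qquad\bigcup_{i\in S}A_i\subseteq A\cup\bigcup_{i\in S}F_i.$$
Accepting $(A,F)$ iff such an $S$ exists defines a classical operator. Indeed, take $S=\{i\}$ or $S=\emptyset$ for (P0), keep $S$ for (P1) and (P3), and take the union of the two sets for (P2). By Theorem 4.1 and Lemma 3.4, this operator is contained in every other one. So it is $\mathsf P$, as is also known from [3]. Condition (2) involves only the reduced profile. Hence $\mathsf P$ is structural, and its lift is $\Vdash^g$ by Lemmas 2.1 and 3.3(a).

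(c) This follows from (a), (b), and $\mathsf P\le X$. $\Box$

The coincidence on non-zero events in [16, Theorem 4.8] is the following property.

*NZ.* If $P\not\models_L N(C)$, then $KB\Vdash C$ iff $KB\models C$.

**Theorem 4.6** *The lift of a classical operator $X$ satisfies NZ iff $X$ satisfies it on classical problems. This is the case for every rational $X\le\mathsf M$.*

**Proof.** Both $P\models_L N(C)$ and $P\models_L C$ belong to the core profile. The first claim thus follows from Lemmas 3.3(a) and 3.4.

Now let $X\le\mathsf M$ be rational, so that $\Vdash^X$ is contained in $\models$. Suppose that $KB\models C$ and that some model of $KB$ gives positive probability to the antecedent $\phi$ of $C$. This model violates $(\neg\phi|\phi\vee\chi)[1,1]$ for every $\chi$, so $\Vdash^X$ does not entail that constraint. Then *RM⁺* with $Q=P$ gives $KB\Vdash^X C$. $\Box$

These results apply as follows to the operators of Example 3.6.

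**Corollary 4.7** *The lifts of System W, conditional entailment, and c-inference generalize these operators, lie between $\Vdash^g$ and $\models$, and satisfy DI, GC, and Irr. The lift of System W lies between $\Vdash^z$ and $\Vdash^{lex}$ and satisfies NZ. Both it and $\Vdash^{lex}$ satisfy Split.*

**Proof.** The first sentence follows from Lemmas 3.4, 3.7, and 4.3 and Theorems 4.1 and 4.5. The order of $\mathsf Z$ is contained in that of $\mathsf W$, which is contained in that of $\mathsf{lex}$. So $\mathsf Z\le\mathsf W\le\mathsf{lex}$, as shown in [9, 12]. Since $\mathsf Z$ and $\mathsf{lex}$ are rational, Theorems 4.5 and 4.6 give the second sentence.

Classical syntax splitting is known for $\mathsf W$ and $\mathsf{lex}$ [8, 10]. On frames, the argument is as follows. In a product of two consistent frames, each default keeps its level, since the other factor has a point that violates nothing. Under either order, improving one coordinate improves a pair, and an improved pair has an improved coordinate. Hence the minimal points of $A\times D$ are exactly the pairs of minimal points. This is classical *Split*, and Theorem 4.4 applies. $\Box$

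The next example separates the three logics numerically.

**Example 4.8** Let $L$ make $k_1,k_2,k_3$ pairwise exclusive, and let $P$ consist of
$$\begin{aligned}
&C_1=(k_1\vee k_3|\top)[0,0], &&C_2=(k_2\vee k_3|\top)[0,0], &&C_3=(k_2|\top)[0,0],\\
&C_4=(s|k_1)[0.9,0.9], &&C_5=(s|k_2)[0.6,0.6], &&C_6=(s|k_3)[0.3,0.3].
\end{aligned}$$
The z-partition is $(\{1,2,3\},\{4,5,6\})$. We ask for the probability of $s$ given $k_1\vee k_2\vee k_3$. Logical entailment returns the empty interval.

Under $\mathsf Z$, the minimal interpretations are those satisfying $C_4,C_5,C_6$, and the tight interval is $[0.3,0.9]$. Under $\mathsf W$, their violation sets are $\{1\}$ and $\{2,3\}$, and the interval is $[0.6,0.9]$. Under $\mathsf{lex}$, only $\{1\}$ remains, and the interval is $[0.9,0.9]$. $\Box$

### 4.3 Relationship to Classical Formalisms

A classical operator can have several generalizations between $\Vdash^g$ and $\models$, even if all postulates considered in [16] are imposed.

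**Example 4.9** Use $\Vdash^{lex}$ on classical knowledge bases and $\Vdash^z$ on all others. This entailment generalizes $\mathsf{lex}$ and lies between $\Vdash^g$ and $\models$. It satisfies *DI*, *GC*, *RM*, *Irr*, and *NZ*, because each of them concerns one knowledge base at a time. By Example 4.8, it differs from $\Vdash^{lex}$. $\Box$

Among structural entailments, this freedom disappears.

**Theorem 4.10** *(a) If $X$ is a structural classical operator, then $\Vdash^X$ is the only structural probabilistic entailment that agrees with $X$ on classical problems.*

*(b) The lift is an order isomorphism from the structural classical operators onto the structural probabilistic entailments satisfying DI and GC. Those entailments that lie between $\Vdash^g$ and $\models$ correspond exactly to the operators $X\le\mathsf M$.*

**Proof.** (a) The lift is structural by Lemma 3.5, and it agrees with $X$ by Lemma 3.4. By Lemma 3.3(b), two structural entailments that agree on classical problems agree everywhere.

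(b) In view of (a) and Theorems 4.1 and 4.5, only surjectivity remains. Let $\Vdash$ be structural and satisfy *DI* and *GC*. On classical problems, its answers depend only on the frame and the query, and they are invariant under isomorphisms. The first part of (P0) is *DI*. The second part and (P1)–(P3) are instances of *GC*, with $Q$ the set of their premises. So the restriction of $\Vdash$ is a structural classical operator $X$, and $\Vdash$ equals $\Vdash^X$ by (a). $\Box$

In particular, the four relations in (1) are the only structural generalizations of their classical counterparts.

Our last theorem again covers all classical operators. Although a skeleton can have exponentially many points, it always has a short description. Inputs are assumed to be g-coherent and to have rational bounds written in binary.

**Theorem 4.11** *There is a polynomial-time algorithm that turns each problem into a classical problem isomorphic to its skeleton. Consequently, for every classical operator $X$:*

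*(a) deciding $\Vdash^X$ and deciding $X$ are polynomial-time many-one equivalent;*

*(b) tight intervals under $\Vdash^X$ are computable in polynomial time with an oracle for $X$.*

**Proof.** Let $s$ be the input length. After clearing its denominator, each boundary form has integer coefficients of absolute value at most $2^s$.

Let $e\in E(KB)$ have a support of size $k$. Restricted to this support, the defining system of $e$ has at most $2n+1$ equations and a unique solution. So $k\le2n+1$, and some $k$ of the equations form a nonsingular system. By Cramer's rule, the values of $e$ have a common denominator of at most
$$B=(2n+1)!\,2^{s(2n+1)}.$$

Encode $e$ by listing the worlds of its support in increasing order, each with its probability in lowest terms. Use a fixed format padded to a fixed polynomial length, so that each elementary interpretation has exactly one code.

Whether a string is such a code can be tested in polynomial time. One checks the format, checks that the listed worlds satisfy $L$ and have positive weights summing to one, and evaluates the boundary forms. One then checks that the defining system, restricted to the listed worlds, has rank $k$. Membership in $A(C_i)$ and $F(C_i)$, for $0\le i\le n$, can also be decided from the code in polynomial time.

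We can therefore construct Boolean circuits for all these tests in polynomial time. As in the usual encoding of circuits by formulas, introduce a basic event for every input bit and every gate. Let $L'$ say that each gate has the correct value and that the input is a code. The worlds satisfying $L'$ correspond bijectively to $E(KB)$. Let $\alpha_i$ and $\beta_i$ be the output gates for $A(C_i)$ and $F(C_i)$. Then $L'$ and the constraints $(\neg\beta_i|\alpha_i)[1,1]$, with $i=0$ as the query, form the required classical problem.

This gives one reduction in (a). The other is the identity, by Lemma 3.4.

For (b), the query $(\psi|\phi)[1,0]$ decides whether the set $\mu$ in (3) is empty. If it is not, both endpoints in (3) are fractions with denominator at most $B$. Bisection with the intervals $[t,1]$ and $[0,t]$ encloses each endpoint in an interval of length less than $1/(2B^2)$, using $O(\log B)$ oracle calls. Such an interval contains only one fraction with denominator at most $B$, and the continued fraction algorithm finds it in polynomial time. $\Box$

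For example, classical conditional entailment is in $\Pi_2^P$ [4], and hence so is its lift. In the same way, the complexity of deciding $\Vdash^z$ and $\Vdash^{lex}$, which is analyzed directly in [18], follows from the classical results.

## 5 Summary and Outlook

The skeleton turns a finite g-coherent knowledge base into a finite classical one. Through it, every isomorphism-invariant operator that obeys System P and accepts its defaults has a probabilistic generalization, which is polynomial-time equivalent to it for rational bounds. The generalization lies between entailment under coherence and model-theoretic entailment exactly when the operator is contained in material entailment. For structural operators, it is the only structural generalization, and it inherits Irrelevance and syntax splitting.

Two questions remain open. Our proofs for Irrelevance and syntax splitting use structurality, and we do not know how far this hypothesis can be weakened. It would also be interesting to find a transfer theorem for the stronger logics of [17, 19]. They impose a lower bound on the probability of the conditioning event, and Lemma 3.1(b) does not preserve such a bound.

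## References

[1] C. Beierle, C. Eichhorn, G. Kern-Isberner, and S. Kutsch. Properties of skeptical c-inference for conditional knowledge bases and its realization as a constraint satisfaction problem. *Ann. Math. Artif. Intell.*, 83:247–275, 2018.

[2] S. Benferhat, C. Cayrol, D. Dubois, J. Lang, and H. Prade. Inconsistency management and prioritized syntax-based entailment. In *Proceedings IJCAI-93*, pages 640–645, 1993.

[3] V. Biazzo, A. Gilio, T. Lukasiewicz, and G. Sanfilippo. Probabilistic logic under coherence, model-theoretic probabilistic logic, and default reasoning. In *Proceedings ECSQARU-01*, LNCS 2143, pages 290–302, 2001.

[4] T. Eiter and T. Lukasiewicz. Default reasoning from conditional knowledge bases: Complexity and tractable cases. *Artif. Intell.*, 124(2):169–241, 2000.

[5] R. Fagin, J. Y. Halpern, and N. Megiddo. A logic for reasoning about probabilities. *Inf. Comput.*, 87:78–128, 1990.

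[6] H. Geffner and J. Pearl. Conditional entailment: Bridging two approaches to default reasoning. *Artif. Intell.*, 53(2–3):209–244, 1992.

[7] A. Gilio. Probabilistic reasoning under coherence in System P. *Ann. Math. Artif. Intell.*, 34(1–3):5–34, 2002.

[8] J. Haldimann and C. Beierle. Inference with System W satisfies syntax splitting. In *Proceedings KR-22*, 2022. arXiv:2202.05511.

[9] J. Haldimann and C. Beierle. Properties of System W and its relationships to other inductive inference operators. In *Proceedings FoIKS-22*, 2022.

[10] J. Heyninck, G. Kern-Isberner, and T. Meyer. Lexicographic entailment, syntax splitting and the drowning problem. In *Proceedings IJCAI-22*, 2022.

[11] G. Kern-Isberner, C. Beierle, and G. Brewka. Syntax splitting = relevance + independence: New postulates for nonmonotonic reasoning from conditional belief bases. In *Proceedings KR-20*, 2020.

[12] C. Komo and C. Beierle. Nonmonotonic reasoning from conditional knowledge bases with system W. *Ann. Math. Artif. Intell.*, 90:107–144, 2022.

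[13] S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artif. Intell.*, 44:167–207, 1990.

[14] D. Lehmann. Another perspective on default reasoning. *Ann. Math. Artif. Intell.*, 15(1):61–82, 1995.

[15] N. Leisegang, T. Meyer, and S. Rudolph. Standpoint logics with defeasible beliefs. arXiv:2606.08503, 2026.

[16] T. Lukasiewicz. Nonmonotonic probabilistic logics between model-theoretic probabilistic logic and probabilistic logic under coherence. arXiv:cs/0207075, 2002.

[17] T. Lukasiewicz. Probabilistic default reasoning with conditional constraints. *Ann. Math. Artif. Intell.*, 34(1–3):35–88, 2002.

[18] T. Lukasiewicz. Weak nonmonotonic probabilistic logics. *Artif. Intell.*, 168(1–2):119–161, 2005.

[19] T. Lukasiewicz. Nonmonotonic probabilistic reasoning under variable-strength inheritance with overriding. *Synthese*, 146:153–169, 2005.

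[20] J. Pearl. System Z: A natural ordering of defaults with tractable applications to default reasoning. In *Proceedings TARK-90*, pages 121–135, 1990.

[21] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.

[22] K. Schlechta. *Coherent Systems*. Elsevier, 2004.
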